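\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amsthm,amssymb,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Res}{\operatorname{Res}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}{Assumptions}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title[The fractional Dirichlet problem on semialgebraic sets]{The fractional Dirichlet problem on semialgebraic sets: deep neural networks without a distance function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 35R11, Secondary: 65C05, 68T07, 14P10}
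\keywords{Deep Neural Networks, Fractional Laplacian, Walk-on-Spheres, Semialgebraic Sets}

\begin{document}

\begin{abstract}
The Walk-on-Spheres method shows that deep neural networks overcome the curse of dimensionality for certain Dirichlet problems. The known results assume that small networks already approximate the distance to the boundary, and they control the walk through a property such as convexity or an exterior ball condition. A domain given by polynomial inequalities need not have such a property, and its distance function is NP-hard to compute.

\medskip

We remove both hypotheses for all these domains and for every $\alpha\in(0,2]$, the Laplacian included. On an arbitrary bounded open semialgebraic set defined over $\Q$, a randomized algorithm evaluates the solution of the Dirichlet problem for $(-\Delta)^{\alpha/2}$ in time polynomial in the dimension, the length of the input and the reciprocal of the accuracy. It follows that ReLU networks of polynomial size approximate the solution. The radii of our walk come from a resultant. It detects a set of codimension two, away from which the boundary lies on almost flat sheets.
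\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation}
Suppose that a domain in $\R^d$ and the data of a Dirichlet problem have short descriptions. Does the solution have a short description by a deep neural network (DNN)? The main tool for this question is the Walk-on-Spheres (WoS) process of Muller \cite{Mul}. Grohs and Herrmann \cite{GH} turned it into a network for the Poisson equation on convex domains. Beznea et al.\ \cite{Bez} obtained uniform approximation under an exterior ball condition, and Kleinberg and Kruse \cite{KK} recently added drift and killing on convex domains. For the fractional Laplacian, the walk is due to Kyprianou, Osojnik and Shardlow \cite{KOS}. Valenzuela \cite{Val} used it to construct networks for $\alpha\in(1,2)$, with error in $L^q(D)$ for some $q<\alpha$; that paper is our starting point. See \cite{Guo} for numerical work in this direction.

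\medskip

All these approximation theorems assume a small network for $\dist(\cdot,\partial D)$. Likewise, the sharp convergence rates of Binder and Braverman \cite{BB}, whose constants depend on $d$, presuppose that the distance is known up to a constant factor. In high dimension this is a serious restriction. A domain is normally given by inequalities, and finding the nearest boundary point is then a nonconvex optimization problem. There is a second difficulty. Such a domain may have cusps, slits and extremely thin wires, so a walk that has come close to the boundary need not be about to exit.

\medskip

We prove that neither difficulty is an obstruction when the inequalities are polynomial. The cost of the problem is polynomial in the length of the inequalities, whatever the geometry of the set that they define.

\subsection{Setting}
For $\alpha\in(0,2]$ and $d\ge2$ we study
\begin{equation}\label{eq:pb}
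\left\{\begin{array}{rl}
(-\Delta)^{\alpha/2}u=f & \text{in } D,\\
u=g & \text{in } D^c.
\end{array}\right.
\end{equation}
Let $X$ be the L\'evy process with exponent $|\xi|^\alpha$, and let $\sigma_D=\inf\{t\ge0:X_t\notin D\}$. By the solution of \eqref{eq:pb} we mean
\begin{equation}\label{eq:u}
u(x)=\E_x\left[g(X_{\sigma_D})+\int_0^{\sigma_D}f(X_t)\,dt\right],\qquad x\in\R^d.
\end{equation}
This is the usual generalized solution, and it makes sense for every bounded open set.

A \emph{formula} is an expression made of the variables $x_1,\dots,x_d$, integers in binary, the operations $+,-,\times$, and parentheses. Powers are written out as products. A \emph{description} of a set is a Boolean combination of conditions $P_i>0$, where each polynomial $P_i$ is given by a formula. One integer $K\ge d$ measures the size of the whole problem.

\begin{ass}\label{A:D}
The set $D\subset B(0,1)$ is open and nonempty, and it has a description of length at most $K$.
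\end{ass}

\begin{ass}\label{A:fg}
The data satisfy
\begin{equation}\label{H0}
f,g:\R^d\to[-1,1]\quad\text{are $K$-Lipschitz}.\tag{H-0}
\end{equation}
Moreover, for some $a\ge1$ and every $\delta\in(0,1)$ there are ReLU DNNs $\Phi_f,\Phi_g$ with
\begin{equation}\label{H1}
|f-\mathcal R(\Phi_f)|+|g-\mathcal R(\Phi_g)|\le\delta\ \text{ on }B(0,1/\delta),\qquad \mathcal P(\Phi_f)+\mathcal P(\Phi_g)\le K\delta^{-a}.\tag{H-1}
\end{equation}
\end{ass}

Here $\mathcal R(\Phi)$ is the function computed by $\Phi$, and $\mathcal P(\Phi)$ is its number of parameters. A larger radius, or larger bounds on $f$ and $g$, are reduced to this normalization by scaling, at a polynomial cost. Write $D_\delta=\{x:B(x,\delta)\subset D\}$.

\begin{thm}\label{Main}
Let $\alpha\in(0,2]$ and $a\ge1$. There is $\eta=\eta(\alpha,a)$ such that, under Assumptions \ref{A:D} and \ref{A:fg}, the following hold for every $\eps\in(0,\frac12]$.
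\begin{enumerate}
\item Uniform approximation: for every $\delta\in(0,\frac12]$ there is a ReLU DNN $\Psi$ with
\[
\sup_{D_\delta}|u-\mathcal R(\Psi)|\le\eps,\qquad \mathcal P(\Psi)\le\big(K\eps^{-1}\log(2/\delta)\big)^{\eta}.
\]
\item Approximation in $L^q(D)$: for every $q\in[1,\infty)$ there is a ReLU DNN $\Psi$ with
\[
\left(\frac1{|D|}\int_D|u-\mathcal R(\Psi)|^q\,dx\right)^{1/q}\le\eps,\qquad \mathcal P(\Psi)\le\big(qK\eps^{-1}\big)^{\eta}.
\]
\end{enumerate}
\end{thm}

The networks come from an algorithm. It runs on a Turing machine with fair coins, and its cost is bounded in the worst case over domains and starting points.

\begin{thm}\label{Alg}
Fix a rational $\alpha\in(0,2]$. There is a randomized algorithm with the following properties. Its input consists of $K$, a description of a set $D$ satisfying Assumptions \ref{A:D}, and rational $\eps,\delta\in(0,\frac12]$ and $x\in D_\delta$. Its output is a point $y$ and a finite list of points $z_j$ with weights $w_j\ge0$, where $\sum_jw_j\le C(\alpha)/\eps$.
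\begin{enumerate}
\item Accuracy: for all $f,g$ satisfying \eqref{H0},
\[
\Big|u(x)-\E\Big[g(y)+\sum_jw_jf(z_j)\Big]\Big|\le\eps.
\]
\item Bounds: the running time and the norms of the output points are bounded by a polynomial in $K$, $1/\eps$ and the bit length of the input. The output is rational, and it is dyadic if $x$ is.
\end{enumerate}
The same holds for irrational $\alpha$ if the algorithm may read polynomially many digits of $\alpha$.
\end{thm}

Thus one can sample the harmonic measure of $D$ in polynomial time, up to $\eps$ in the bounded Lipschitz distance. If $f$ and $g$ can be evaluated in polynomial time, an average of $O(\eps^{-4})$ runs computes $u(x)$ within $2\eps$ with probability $0.99$.

\begin{rem}
If the description uses only ``and'' and ``or'', then $\delta$ need not be supplied, and Theorem \ref{Alg} applies at every rational $x\in D$. Indeed, $\deg P_i\le K$, and the moduli of the coefficients of $P_i$ add up to at most $2^K$. If $x$ has bit length $l$ and $P_i(x)>0$, then $P_i(x)\ge2^{-lK}$, while $|\nabla P_i|\le K4^K$ on $[-2,2]^d$. So $\delta=2^{-(l+3)K}$ works.
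\end{rem}

\subsection{Idea of the proof}
Two examples with $\alpha=2$ show what has to be done. The wire $\{x_1^2+x_2^2\le4^{-l}\}$ has a description of length $O(l)$ and is hit with probability of order $1/l$. Hence the walk must be able to descend to exponentially small scales. On the other hand, the polynomial $x_1^2+4^{-l}$ almost vanishes on a whole hyperplane, without defining any obstacle. A walk that slows down whenever a defining polynomial is small would need exponentially many steps to cross it.

\medskip

Let $P$ be the squarefree part of the product of the $P_i$, and suppose $\alpha>1$. We let $Q$ be a product of polynomially many directional derivatives of $P$, and we put $\Sigma=\{P=Q=0\}$. In a ball that avoids $\Sigma$, every boundary point lies on an almost flat sheet contained in $D^c$. Such a sheet is detected by one of the $d$ coordinate lines, and a process that starts near it hits it almost at once. So the walk only has to slow down near $\Sigma$.

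\medskip

We do not compute the distance to $\Sigma$ either. We bound it from below by using the Taylor coefficients, along random lines, of $P$ and of a resultant of $P$ and $Q$. The set where this bound is less than $r$ has Gaussian measure $O(r^2)$, with a polynomial constant. This is just enough for Brownian motion to stay above an exponentially small scale, and for the walk to spend polynomially many steps at each dyadic scale. The other exponents follow by subordination. For $\alpha\le1$, hypersurfaces are not hit, and one can take $\Sigma=\{P=0\}$.

\subsection{Discussion}
\begin{enumerate}
\item In comparison with \cite{GH,Val,Bez,KK}, Theorem \ref{Main} needs no distance network and no regularity of $\partial D$. It holds for all $\alpha$ and $q$, and $|D|$ does not enter the bounds. It covers, for example, bounded sublevel sets of arbitrary quartic polynomials, nonconvex polyhedra with arbitrarily small angles, and sets with exponentially many components. The estimates of \cite{Val} contain the parameter of a geometric bound for the number of steps, whose dependence on $d$ is not tracked there. We do not use that bound.
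\item To our knowledge both theorems are new for $\alpha=2$ as well. Exit problems for diffusions on smooth semialgebraic domains were treated by Henrion, Junca and Velasco \cite{HJV} through semidefinite relaxations. They prove convergence, without a polynomial bound on the cost.
\item Several tools are borrowed. Non-maximal radii, and the use of Hoeffding's inequality on a fine grid, appear in \cite{Bez}. Step lengths obtained from randomly sampled Taylor coefficients were used for homotopy continuation by B\"urgisser, Cucker and Lairez \cite{BCL}. Lemma \ref{lem:eval} follows the black-box method of Kaltofen and Trager \cite{KT}. Cutting a set into pieces with almost constant tangent spaces is a classical device \cite{Kur}, and \eqref{eq:small} is a relative of the tube estimates for algebraic sets \cite{Lotz}. Proposition \ref{prop:polar} uses the decomposition of Lyons and Zheng \cite{LZ} and Spitzer's embedding of the Cauchy process \cite{Spi}.
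\item The results have limits. The exponent $\eta$ is large, and we have not tried to reduce it. Domains without a short description are not covered, even if they are convex. One cannot take $\delta=0$ in Theorem \ref{Main}, since $u$ may have no limit at the tip of an algebraic cusp. Finally, the degree cannot be allowed to grow exponentially in Theorem \ref{Alg} unless $\mathrm{NP}\subset\mathrm{BPP}$; see Section \ref{S:ex}.
\end{enumerate}

\section{Preliminaries}

\subsection{Notation}
\begin{itemize}
\item $C$ is a constant that depends only on $\alpha$, and also on $a$ in Section \ref{S:main}.
\item $m=1$ if $\alpha\le1$, and $m=2$ if $\alpha>1$. In particular $m\ge\alpha$.
\item $G$ is a standard Gaussian vector, and $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis.
\item A power of two is a number $2^j$ with $j\in\Z$. We may assume that $\eps$ is one.
\item Polynomial time means polynomial in $K$, $1/\eps$ and the bit length of the arguments.
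\end{itemize}

\subsection{Stable processes and the stochastic representation}
Write $X_t=X_0+W_{S_t}$. Here $W$ is a standard Brownian motion, and $S$ is an independent subordinator with $\E e^{-\lambda S_t}=\exp(-t(2\lambda)^{\alpha/2})$. For $\alpha=2$ this means $S_t=2t$. The Laplace transform and the inequality $\min\{1,x\}\le2(1-e^{-x})$ give
\begin{equation}\label{eq:S}
\E S_t^{-p}=c_{p,\alpha}\,t^{-2p/\alpha}<\infty\quad(p>0),\qquad \E\min\{1,S_t/r^2\}\le4tr^{-\alpha}.
\end{equation}
By Doob's inequality, applied conditionally on $S$,
\begin{equation}\label{eq:max}
\PP_z\Big(\sup_{t'\le t}|X_{t'}-z|\ge r\Big)\le4d\,tr^{-\alpha}.
\end{equation}
Getoor's formula \cite{Get} states that $\E_z\sigma_{B(0,1)}=\kappa(1-|z|^2)^{\alpha/2}$ for $|z|<1$, where
\[
\kappa=\frac{\Gamma(d/2)}{2^\alpha\,\Gamma(1+\alpha/2)\,\Gamma((d+\alpha)/2)}\in\Big[\frac1{2d},1\Big].
\]
Consequently $\E_z\sigma_D\le1$ and $|u|\le2$.

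Start $X$ at the origin. Let $Y$ be its exit position from $B(0,1)$, and let the law of $V$ be its expected occupation measure before that exit, divided by $\kappa$. For any bounded Borel data $f,g$, scaling and the strong Markov property give
\begin{equation}\label{eq:mv}
u(z)=\E\big[u(z+rY)+\kappa r^\alpha f(z+rV)\big]\qquad\text{whenever }B(z,r)\subset D.
\end{equation}

\begin{lem}\label{lem:basic}
Assume \eqref{H0} and put $\gamma=\alpha/(1+\alpha)$.
\begin{enumerate}
\item For all $z\in\R^d$ and $r,t>0$,
\[
|u(z)-g(z)|\le Kr+t+3\,\PP_z(\sigma_D>t)+8d\,tr^{-\alpha}.
\]
\item If $x\in D_\delta$, then $|u(x)-u(x')|\le Cd\,(|x-x'|/\delta)^\gamma$ for all $x'\in\R^d$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) We have $|g(X_{\sigma_D})-g(z)|\le Kr$ unless $\sigma_D>t$ or the event in \eqref{eq:max} occurs. Also $\E_z\sigma_D\le t+\PP_z(\sigma_D>t)$ by the Markov property.

(2) We may assume $0<|x-x'|\le\delta/2$. For $z\in\{x,x'\}$, the Markov property at $t\wedge\sigma_D$ gives
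\[
|u(z)-\E_zu(X_t)|\le t+4\,\PP_z(\sigma_D\le t)\le Cd\,t\delta^{-\alpha}.
\]
Given $S_t$, the two Gaussian laws of $X_t$ are at total variation distance at most $|x-x'|S_t^{-1/2}$. Hence $|\E_xu(X_t)-\E_{x'}u(X_t)|\le C|x-x'|t^{-1/\alpha}$. Take $t=\delta^\alpha(|x-x'|/\delta)^\gamma$.
\end{proof}

\subsection{Sampling with finite precision}
Both $Y$ and $V$ are rotationally invariant. For $\alpha<2$, by \cite{BGR} and \cite[Theorems 3.1 and 6.2]{KOS}, the densities of $|Y|$ and $|V|$ are proportional to
\[
r^{-1}(r^2-1)^{-\alpha/2}\quad(r>1),\qquad r^{\alpha-1}\int_{r^2}^1t^{(d-\alpha)/2-1}(1-t)^{\alpha/2-1}dt\quad(0<r<1).
\]
For $\alpha=2$ the second formula remains valid, and $|Y|=1$. A change of variables therefore gives, in law,
\begin{equation}\label{eq:YV}
Y=\mathsf b^{-1/2}\frac G{|G|},\qquad V=\frac{U^{1/\alpha}\,G}{\sqrt{|G|^2-2\,\mathsf b\log U'}}.
\end{equation}
Here $U,U'$ are uniform on $(0,1)$, the variable $\mathsf b$ has law $\mathrm{Beta}(\frac\alpha2,1-\frac\alpha2)$ (with $\mathsf b=1$ if $\alpha=2$), and $G,U,U',\mathsf b$ are independent.

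\begin{lem}\label{lem:sample}
Let $\xi,p\in(0,\frac12]$. One can realize $G,Y,V$ as functions of a sequence of independent uniform variables, in such a way that the following holds. A routine that reads digits of this sequence returns dyadic vectors $\widehat G,\widehat Y,\widehat V$ of norm at most $(d/p)^C$, in time polynomial in $d$, $1/p$ and $\log(1/\xi)$. With probability at least $1-p$, they are within $\xi$ of $G,Y,V$.
\end{lem}

\begin{proof}
Use \eqref{eq:YV}, with the Box--Muller formula for $G$ and J\"ohnk's rejection method for $\mathsf b$; see \cite{Dev}. The latter accepts a uniform pair when $U_1^{2/\alpha}+U_2^{2/(2-\alpha)}\le1$, and returns the first summand divided by the sum. Outside an event of probability $p$, at most $C\log(1/p)$ trials are made, all uniform variables used are at distance at least $(p/d)^C$ from $0$ and $1$, and all tests are decided by at least this margin. It then remains to evaluate elementary functions at inverse polynomial distance from their singularities. The routine returns zero if it exceeds its time bound or the bound on the norms.
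\end{proof}

\subsection{Facts on polynomials}\label{S:facts}
We use three standard results.
\begin{enumerate}
\item[(F1)] (Brudnyi and Ganzburg \cite{BG}.) If $\mathcal Q\subset\R^d$ is a convex body, $E\subset\mathcal Q$ has positive measure, and $T$ is a real polynomial of degree at most $j$, then $\sup_{\mathcal Q}|T|\le(4d|\mathcal Q|/|E|)^j\sup_E|T|$.
\item[(F2)] (Schwartz and Zippel; see \cite{AB}.) A nonzero polynomial of degree $n$ vanishes on at most a fraction $n/M$ of a product grid with $M$ points in each coordinate.
\item[(F3)] (See \cite[Chapters 8 and 10]{BPR}.) For polynomials in \emph{one} variable with rational coefficients, one can perform interpolation and compute resultants and squarefree parts in polynomial time. The same is true of the list of sign patterns that a finite family takes on a closed rational interval.
\end{enumerate}

\section{Deep Neural Networks}\label{S:dnn}

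\subsection{Setting}
As in \cite{Val}, a ReLU DNN $\Phi$ is a list of affine maps $\R^{k_{i-1}}\to\R^{k_i}$. Its realization $\mathcal R(\Phi)$ is their composition, with $t\mapsto t_+$ applied coordinatewise between consecutive maps, and $\mathcal P(\Phi)=\sum_ik_i(k_{i-1}+1)$.

It is convenient to forget the layers. A \emph{program} of length $n$ computes $n$ numbers in turn, each of which is an affine function of the inputs and the earlier numbers, or the positive part of such a function. A DNN is a program of length at most $\mathcal P(\Phi)$. Conversely, a program with $d$ inputs is realized by a DNN with $O((n+d)^3)$ parameters, because $t=t_+-(-t)_+$ carries any value to the next layer.

\subsection{Operations}
Programs of bounded length clip a number to an interval and compute the Boolean gates $1-b$ and $(b+b'-1)_+$. They also compute the product $bt=(t+2b-1)_+-b$ of a digit $b\in\{0,1\}$ and a number $t\in[-1,1]$. A polynomial time computation on binary strings is performed by a Boolean circuit of polynomial size \cite[Chapter 6]{AB}, and hence by a program of polynomial length. The next lemma passes from binary to real inputs. Shifts are used for a similar purpose in \cite{LSYZ}.

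\begin{lem}\label{lem:grid}
Let $l\ge1$ and $\xi=2^{-l}$. Encode $z\in\xi\Z^d\cap[-2,2)^d$ by the first $l+2$ binary digits of the numbers $(z_i+2)/4$. Suppose that a program of length $n$ maps the code of $z$ to a number $\Psi_0(z)$, and that
\[
|\Psi_0(z)-u(x)|\le\eps\qquad\text{whenever } x\in D_\delta\text{ and }|z-x|_\infty\le\xi.
\]
Then there is a DNN, of size polynomial in $n,d,l,1/\eps$ and with values in $[-2,2]$, which is within $5\eps$ of $u$ on $D_\delta$.
\end{lem}

\begin{proof}
Let $M=\lceil d/\eps\rceil$, $\omega=\xi/(12M)$, and $x^{j}=x+\frac{j\xi}M(1,\dots,1)$ for $0\le j<M$. Starting from $t=(x^j_i+2)/4$, repeat $l+2$ times the following operation: let $b$ be $(t-\frac12)/\omega$ clipped to $[0,1]$, and replace $t$ by $2t-b$. This yields the correct binary digits whenever $\dist(x_i^j,\xi\Z)\ge\xi/(3M)$. For each $i$, that condition fails for at most one $j$. So for all but at most $d$ values of $j$ we obtain the code of a grid point $z$ with $|z-x|_\infty\le\xi$. Apply the program, clip its output to $[-2,2]$, and average over $j$. The error is at most $\eps+4d/M$.
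\end{proof}

\section{Semialgebraic domains}\label{S:alg}

\subsection{The reduced polynomial}
Let $\Pi$ be the product of those $P_i$ that are not identically zero. Let $P$ be the product of the distinct irreducible factors of $\Pi$ over $\Q$, and put $k=\deg P\le K$. On a connected set where $P\ne0$, every $P_i$ has constant sign, so the set lies either in $D$ or in $D^c$. In particular $\partial D\subset\{P=0\}$ and $k\ge1$.

Let $P_{\rm top}$ be the homogeneous part of $P$ of degree $k$. We call $v\in\Q^d$ \emph{admissible} if $P_{\rm top}(v)\neq0$. In that case $t\mapsto P(z+tv)$ has $k$ complex roots $t_1,\dots,t_k$ for every $z$. For $Q\in\Q[x]$ we define
\[
\Res_vQ(z)=\prod_{j=1}^kQ(z+t_jv).
\]

\begin{lem}\label{lem:res}
Let $v$ be admissible. Then $\partial_vP$ is coprime to $P$. If $Q$ is coprime to $P$, then $\Res_vQ$ is a nonzero rational polynomial of degree at most $k\deg Q$. It is invariant under translations along $v$, and it vanishes on $\{P=Q=0\}$.
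\end{lem}

\begin{proof}
Let $\mathsf p$ be an irreducible factor of $P$. Its top degree part does not vanish at $v$, so $\partial_v\mathsf p$ is nonzero and has smaller degree than $\mathsf p$. Since $\partial_vP\equiv(P/\mathsf p)\,\partial_v\mathsf p$ modulo $\mathsf p$, the factor $\mathsf p$ does not divide $\partial_vP$.

In rational coordinates whose first axis is $v$, the function $\Res_vQ$ is a nonzero constant times the resultant of $P$ and $Q$ in the first variable. By Gauss's lemma it is not the zero polynomial. The degree bound follows from $|t_j|=O(1+|z|)$. The last two assertions are immediate from the definition.
\end{proof}

\begin{lem}\label{lem:eval}
After a randomized preprocessing, which takes polynomial time and succeeds with probability at least $1-\eps$, one knows $k$ and an admissible vector $v_0$. One can then evaluate $P$, normalized by $P_{\rm top}(v_0)=1$, at any rational point in polynomial time.
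\end{lem}

\begin{proof}
Draw $z_0,v_0$ uniformly from $\{1,\dots,3K^2/\eps\}^d$. Success means that $v_0$ is admissible and that $P(z_0+tv_0)$ has $k$ distinct roots. The product of $P_{\rm top}(v_0)$ and the discriminant in $t$ is a polynomial in $(z_0,v_0)$ of degree at most $3K^2$, and it is nonzero by Lemma \ref{lem:res}. So (F2) bounds the probability of failure.

Assume success. Then $P_i\equiv0$ if and only if $P_i(z_0+tv_0)\equiv0$, so we can evaluate $\Pi$. We find $k$ as the number of distinct roots of $\Pi(z_0+tv_0)$. Put $\Delta=\Res_{v_0}\partial_{v_0}P$. We have $\Delta(z)\ne0$ exactly when $\Pi(z+tv_0)$ has $k$ distinct roots. In that case its monic squarefree part is $P(z+tv_0)$, which gives $P(z)$. Now let $z$ be arbitrary. Since $\Delta(z_0)\neq0$, we have $\Delta(z_0+j(z-z_0))=0$ for at most $k^2$ of the integers $j=0,\dots,k^2+k$. Interpolating $j\mapsto P(z_0+j(z-z_0))$ at the remaining ones gives its value at $j=1$.
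\end{proof}

From now on we condition on a successful outcome of the preprocessing.

\subsection{The critical set and flat sheets}
If $\alpha\le1$, put $\Sigma=\{z\in\R^d:P(z)=0\}$ and $n=k$. If $\alpha>1$, put
\begin{equation}\label{eq:theta}
\beta=\frac{\alpha-1}2,\qquad b=\lceil1/\beta\rceil,\qquad\theta=\frac{\eps^b}{2d},\qquad\theta'=\frac\theta{6d}.
\end{equation}
For all $i\ne j$ and $t\in\theta'\Z\cap[-2,2]$, choose an admissible vector at distance less than $\theta'/d$ from $\mathbf e_i-t\mathbf e_j$. This takes polynomial time, because among any $k+1$ vectors $\mathbf e_i-t\mathbf e_j+\lambda v_0$ at least one is admissible. Let $\mathcal E$ be the set of chosen vectors, and put
\[
Q=\prod_{e\in\mathcal E}\partial_eP,\qquad\Sigma=\{z\in\R^d:P(z)=Q(z)=0\},\qquad n=k^2|\mathcal E|\le(K/\eps)^C.
\]
By Lemma \ref{lem:res}, $Q$ is coprime to $P$. By Lemma \ref{lem:eval}, (F3) and interpolation along lines, we can evaluate $Q$ in polynomial time, and then also $\Res_vQ$ for admissible $v$.

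\begin{defn}
A function $F:\R^d\to\R$ is $\theta$-flat if $F(z)=z\cdot\nu-\phi(z^\perp)$, where $\nu$ is a unit vector, $z^\perp$ is the projection of $z$ on $\nu^\perp$, and $\phi:\nu^\perp\to\R$ is $\theta$-Lipschitz.
\end{defn}

\begin{lem}\label{lem:sheet}
Let $\alpha>1$ and $y\in\partial D$, and suppose that $B(y,R)\cap\Sigma=\emptyset$. Then there is a $\theta$-flat function $F$ with
\[
F(y)=0,\qquad\{F=0\}\cap B(y,R/2)\subset D^c.
\]
\end{lem}

\begin{proof}
On $\{P=0\}\cap B(y,R)$ we have $Q\ne0$, and therefore $\nabla P\ne0$. This set is thus a smooth hypersurface, closed in the ball. Let $\mathcal M$ be its connected component through $y$.

\medskip\noindent
{\bf Step 1. $\mathcal M$ lies in $D^c$.} Since $\nabla P\neq0$, exactly one irreducible factor of $P$ vanishes at each point of $\mathcal M$. By connectedness it is always the same factor, and the other factors keep their signs. So every $P_i$ has constant sign, possibly zero, on $\mathcal M$. As $y\notin D$, we get $\mathcal M\subset D^c$.

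\medskip\noindent
{\bf Step 2. The normal is almost constant.} Let $\nu$ and $\nu'$ be the values of $\nabla P/|\nabla P|$ at $y$ and at another point of $\mathcal M$. For $e\in\mathcal E$ the numbers $e\cdot\nu$ and $e\cdot\nu'$ have the same sign. Choose $j$ with $|\nu_j|$ maximal. Changing the sign of both normals if necessary, we have $\nu_j\ge d^{-1/2}$.

Fix $i\ne j$ and put $c=\nu_i/\nu_j\in[-1,1]$. Choose $t\in\theta'\Z$ with $\theta'\le t-c\le2\theta'$. Then $(\mathbf e_i-t\mathbf e_j)\cdot\nu\le-\theta'd^{-1/2}$. The corresponding $e\in\mathcal E$ therefore has $e\cdot\nu<0$, and so $e\cdot\nu'<0$. It follows that $\nu_i'-t\nu_j'\le\theta'$, whence $\nu'_i-c\nu'_j\le3\theta'$. A grid point on the other side of $c$ gives $\nu'_i-c\nu'_j\ge-3\theta'$. Thus
\[
|\nu'-(\nu_j'/\nu_j)\nu|\le3\theta'\sqrt d\le\theta/2.
\]
Hence $\mathcal M$ is locally a graph over $y+\nu^\perp$, with gradient at most $\theta$.

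\medskip\noindent
{\bf Step 3. The graph is global.} Consider a segment in $y+\nu^\perp$ that starts at $y$ and has length at most $R/2$. Its lift to $\mathcal M$ from $y$ has length at most $\frac R2\sqrt{1+\theta^2}\le\frac34R$, so it stays in a compact subset of $\mathcal M$. The lift therefore exists along the whole segment, and it depends continuously on the endpoint. We obtain a graph contained in $\mathcal M$ over the closed disc of radius $R/2$. It is $\theta$-Lipschitz because the disc is convex. Extend the graph function to the hyperplane by composing it with the nearest point projection onto the disc.
\end{proof}

\subsection{A computable radius}
Let $H$ be a real polynomial of degree at most $n$. For $z\in\R^d$, let $\varrho_H(z)\in[0,\infty]$ be the distance in $\C^d$ from $z$ to the \emph{complex} zeros of $H$. Write $H(z+\zeta)=\sum_jT_j(\zeta)$, with $T_j$ homogeneous of degree $j$, and put
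\[
\ell_H(z;v)=\min_{1\le j\le n}\left|\frac{H(z)}{T_j(v)}\right|^{1/j}\quad\text{if }H(z)\ne0,\qquad \ell_H(z;v)=0\quad\text{otherwise}.
\]
Divide $\mathcal Q=[-\frac1d,\frac1d]^d$ into $(100dn)^d$ equal cubes, and let $\mathcal V$ be the set of their centres. Every $v\in\mathcal V$ satisfies $0<|v|\le1$. Put $\Lambda=1600d^2$.

\begin{lem}\label{lem:line}
The following hold for $z\in\R^d$ and $v\in\mathcal V$.
\begin{enumerate}
\item $\varrho_H(z)\le n\,\ell_H(z;v)$.
\item On a line parallel to $v$ on which $H\not\equiv0$, the set $\{\ell_H(\cdot\,;v)\le r\}$ has length at most $2n^2r$. In particular, its measure is at most $n^2r/\tau$ under any Gaussian law of variance $\tau^2$ on that line.
\item If $v$ is uniform on $\mathcal V$, then $\ell_H(z;v)\le\Lambda\varrho_H(z)$ with probability at least $49/50$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose $H(z)\ne0$. Up to sign, $T_j(v)/H(z)$ is the $j$th elementary symmetric function of the reciprocals of the roots of $t\mapsto H(z+tv)$. So, when $\ell_H(z;v)$ is finite, one of these roots has modulus at most $n\ell_H(z;v)$. This proves (1). It also shows that the set in (2) is covered by $n$ intervals of length $2nr$.

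In (3) we may assume $0<\varrho:=\varrho_H(z)<\infty$. Let $H(z+\zeta)=0$ with $|\zeta|=\varrho$. Then $|T_j(\zeta)|\ge2^{-j}|H(z)|$ for some $j\ge1$. The number $2^{-j}T_j(\zeta)$ is a Fourier coefficient of $\vartheta\mapsto T_j(\cos\vartheta\operatorname{Re}\zeta+\sin\vartheta\operatorname{Im}\zeta)$, whose argument is a real vector of norm at most $\varrho$. Since $B(0,1/d)\subset\mathcal Q$, we get
\[
\sup_{\mathcal Q}|T_j|\ge(4d\varrho)^{-j}|H(z)|.
\]
By (F1), the set $E=\{v\in\mathcal Q:|T_j(v)|\le(400d)^{-j}\sup_{\mathcal Q}|T_j|\}$ has relative measure at most $1/100$. It meets every line parallel to an axis in at most $n$ intervals. Replacing one continuous uniform coordinate by a discrete one therefore changes the probability of $E$ by at most $1/(100d)$. So $E$ contains at most a fraction $1/50$ of $\mathcal V$. Outside $E$ we have $|T_j(v)|\ge(\Lambda\varrho)^{-j}|H(z)|$.
\end{proof}

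The next proposition replaces the hypothesis on the distance function. Let $A$ be the least power of two with $A\ge5n^2\Lambda$, so that $A\le(K/\eps)^C$.

\begin{prop}\label{prop:radius}
There is a $1$-Lipschitz function $s:\R^d\to[0,1]$ with the following properties.
\begin{enumerate}
\item Small values are rare: for all $z\in\R^d$, $\tau>0$ and $0<r<1$,
\begin{equation}\label{eq:small}
\PP\big(s(z+\tau G)\le r\big)\le(Ar/\tau)^m.
\end{equation}
\item Computation: given a rational $z$, a power of two $\delta_*\le1$ and a rational $p\in(0,\frac12]$, a randomized routine returns in polynomial time a power of two $R\in[\delta_*/A,1]$. If $s(z)\ge\delta_*$, then with probability at least $1-p$,
\begin{equation}\label{eq:R}
s(z)/A\le R\le\dist(z,\Sigma).
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
{\bf Step 1. Definition of $s$.} Let $v,w$ be independent and uniform on $\mathcal V$. Put $H_v=\Res_vQ$ if $m=2$ and $v$ is admissible, and $H_v=0$ otherwise. Define
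\[
\varrho_v(z)=\min\big\{1,\max\{\varrho_P(z),\varrho_{H_v}(z)\}\big\},\qquad
\ell(z)=\min\big\{1,\max\{\ell_P(z;v),\ell_{H_v}(z;w)\}\big\}.
\]
Both $P$ and $H_v$ vanish on $\Sigma$. Together with Lemma \ref{lem:line}(1), this gives
\begin{equation}\label{eq:always}
\varrho_v(z)\le\dist(z,\Sigma),\qquad\varrho_v(z)\le n\ell(z).
\end{equation}
By (F2) and Lemma \ref{lem:line}(3), for each $z$ the following event has probability at least $19/20$:
\begin{equation}\label{eq:good}
v\text{ is admissible},\qquad\ell_P(z;v)\le\Lambda\varrho_P(z),\qquad\ell_{H_v}(z;w)\le\Lambda\varrho_{H_v}(z).
\end{equation}
Let $s$ be the lower quartile of $\varrho_v$, that is,
\[
s(z)=\min\{r:\PP(\varrho_v(z)\le r)\ge1/4\}.
\]
It is an order statistic of finitely many $1$-Lipschitz functions, so it is $1$-Lipschitz.

\medskip\noindent
{\bf Step 2. Proof of (1).} Suppose $s(z')\le r<1$. With probability at least $\frac14-\frac1{20}=\frac15$, the vector $v$ is admissible and both $\ell_P(z';v)$ and $\ell_{H_v}(z';w)$ are at most $\Lambda r$. By Fubini's theorem, the left side of \eqref{eq:small} is at most
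\[
5\max_{v\text{ admissible},\ w}\ \PP\big(\ell_P(z+\tau G;v)\le\Lambda r,\ \ \ell_{H_v}(z+\tau G;w)\le\Lambda r\big).
\]
Fix $v$ and $w$. The polynomial $P$ vanishes identically on no line parallel to $v$. So, given the component of $G$ orthogonal to $v$, the first event has probability at most $n^2\Lambda r/\tau$ by Lemma \ref{lem:line}(2). This settles the case $m=1$.

Let $m=2$. The second event depends only on that orthogonal component, because $H_v$ is invariant along $v$. Moreover $H_v\not\equiv0$ on almost every line parallel to $w$, so this event also has probability at most $n^2\Lambda r/\tau$. The two bounds multiply.

\medskip\noindent
{\bf Step 3. Proof of (2).} With probability at least $\frac34-\frac1{20}=\frac7{10}$, we have both $\varrho_v(z)\ge s(z)$ and \eqref{eq:good}. Then \eqref{eq:always} gives
\[
s(z)/n\le\ell(z)\le\Lambda\dist(z,\Sigma).
\]
Take the largest power of two in $[\delta_*/A,\ell(z)/\Lambda]$, or $\delta_*/A$ if there is none. If $s(z)\ge\delta_*$, this number satisfies \eqref{eq:R} on the event just described. To compute it, interpolate $P(z+tv)$ and $H_v(z+tw)$ and compare rational numbers. Return the median of an odd number, of order $\log(1/p)$, of independent copies.
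\end{proof}

\subsection{Two examples}\label{S:ex}
These examples concern the hypotheses and are not used in the proofs.

\begin{rem}[The distance function is hard]
List all $l$ clauses with three literals in $j$ Boolean variables, and put $d=l+j$. Let $E\subset\{0,1\}^d$ consist of the pairs $(c,x')$ such that $x'$ satisfies every clause selected by $c$. For $c\in\{0,1\}^l$, the squared distance from $(c,\frac12,\dots,\frac12)$ to $E$ is $j/4$ if the selected clauses are satisfiable, and at least $j/4+1$ otherwise. The set $D=B(0,1)\setminus(4d)^{-1}E$ has a description of polynomial length, and computing $\dist(\cdot,\partial D)$ to inverse polynomial accuracy decides 3-SAT. So distance networks of polynomial size, with weights of polynomial bit length, would imply $\mathrm{NP}\subset\mathrm{P/poly}$.
\end{rem}

\begin{rem}[The degree matters]
If the $P_i$ may be given by arithmetic circuits, which allow repeated squaring, then computing $u(0)$ within $1/50$ is NP-hard, already for $d=2$, $f=1$ and $g=0$. Indeed, the $i$th iterate $\mathsf T_i$ of $t\mapsto2t^2-1$ satisfies $\mathsf T_i(\cos\vartheta)=\cos(2^i\vartheta)$. Take a 3-SAT instance in variables numbered $0,\dots,j-1$ that the all-true assignment does not satisfy, and put $l=\lceil2j/\alpha\rceil+1$. Replace the $i$th variable by $\mathsf T_{l+i}(x_1)\ge2^{-j-1}$, and its negation by $\mathsf T_{l+i}(x_1)\le-2^{-j-1}$. Let $D\ni0$ be $B(0,\frac12)$ minus the resulting closed set. If the instance is unsatisfiable, then $u(0)=2^{-\alpha}\kappa\ge1/16$.

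Each $\vartheta$-interval between consecutive multiples of $\pi2^{-l}$ splits into $2^j$ equal parts, one for each sign pattern of $\mathsf T_l,\dots,\mathsf T_{l+j-1}$. On the middle half of each part, these functions have modulus at least $2^{-j-1}$. So, if the instance is satisfiable, every point of $D$ is within $C2^{-l}$ of a strip in $D^c$ of width $2^{-l-j}/C$. In time $2^{-\alpha l}$ the process then exits with probability at least $2^{-j}/C$, and $u(0)\le C2^{j-\alpha l}\le C2^{-j}$.
\end{rem}

\section{Hitting estimates for the stable process}

\subsection{Flat sheets are hit}

\begin{lem}\label{lem:hit}
Let $\alpha>1$, let $\beta=(\alpha-1)/2$, and let $F$ be $\theta$-flat. For all $z\in\R^d$ and $T>0$,
\[
\PP_z\big(F(X_t)\ne0\text{ for all }t\le T\big)\le(\theta\sqrt d)^\beta+C\big(|F(z)|\,T^{-1/\alpha}\big)^\beta.
\]
\end{lem}

\begin{proof}
Given $S_t$ and $W_{S_t}^\perp$, the variable $F(X_t)$ is Gaussian, with variance $S_t$ and with a mean $\mu_t$ that satisfies $|\mu_t|\le|F(z)|+\theta|W^\perp_{S_t}|$. For $\omega>0$ put
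\[
\mathcal L_\omega=\frac1{2\omega}\int_0^T\mathbf 1_{\{|F(X_t)|\le\omega\}}dt,\qquad I=\int_0^T\E\big[(2\pi S_t)^{-1/2}\big]dt=c_\alpha T^{1-1/\alpha}.
\]
Then $\E_{z'}\mathcal L_\omega\le I$ for every starting point $z'$. Let $\tau_\omega$ be the entrance time of $\{|F|\le\omega\}$. The strong Markov property gives $\E_z\mathcal L_\omega\le I\,\PP_z(\tau_\omega\le T)$.

For a lower bound, use Fatou's lemma, the inequality $e^{-x^2/2}\ge1-|x|^\beta$, and \eqref{eq:S}:
\begin{align*}
\liminf_{\omega\downarrow0}\E_z\mathcal L_\omega&\ge\int_0^T\E\big[(2\pi S_t)^{-1/2}\big(1-|\mu_t|^\beta S_t^{-\beta/2}\big)\big]dt\\
&\ge I\big(1-(\theta\sqrt d)^\beta\big)-C|F(z)|^\beta\int_0^Tt^{-(1+\beta)/\alpha}dt.
\end{align*}
Since $1+\beta<\alpha$, the last term is at most $CI(|F(z)|T^{-1/\alpha})^\beta$. Finally, suppose $\tau_\omega\le T$ for every $\omega$. By quasi-left-continuity, $F(X)$ then vanishes almost surely at the time $\lim_{\omega\downarrow0}\tau_\omega\le T$.
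\end{proof}

\subsection{Very small scales are not reached}
In the two results below, only the Lipschitz property of $s$ and \eqref{eq:small} are used.

\begin{prop}\label{prop:polar}
Let $\delta_2\in(0,\frac12]$, $t_0=\eps\delta_2^2/d$, $t_1=\eps^{-4/\alpha}$ and $\lambda=\log(t_1/t_0)$. Suppose that
\begin{equation}\label{eq:L}
L\ge dA^2\lambda^2t_1\eps^{-2}.
\end{equation}
Define $\psi(z)=\PP_z\big(s(X_t)\le e^{-L}\text{ for some }t\le\sigma_D\big)$. Then $\psi(z)\le C\eps$ whenever $s(z)\ge\delta_2$.
\end{prop}

\begin{proof}
{\bf Step 1. Reduction to Brownian motion.} We have $\PP_z(\sigma_D>1/\eps)\le\eps$, and $\PP(S_{1/\eps}>t_1)\le4\eps$ by \eqref{eq:S}. If $m=2$, put $Z=z+W$ and $\tilde s=s$.

If $m=1$, take an independent one-dimensional Brownian motion $W^0$. Its inverse local time at zero is a subordinator with Laplace exponent $\sqrt{2\,\cdot}$. Composing it with an independent $\alpha$-stable subordinator (the identity if $\alpha=1$) gives a version of $S$ for which $W^0_{S_t}=0$ for all $t$. Put
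\[
Z=(z+W,W^0),\qquad\tilde s(z',x_0)=\max\{s(z'),\min\{1,|x_0|\}\}.
\]

In both cases $Z$ is a Brownian motion in dimension at most $d+1$, the function $\tilde s$ is $1$-Lipschitz, $\tilde s(Z_0)\ge\delta_2$, and $s(X_t)=\tilde s(Z_{S_t})$. Furthermore, \eqref{eq:small} gives
\begin{equation}\label{eq:two}
\PP(\tilde s(Z_t)\le r)\le A^2r^2/t,\qquad0<r<1.
\end{equation}
Put $\chi=-\log\max\{\tilde s,e^{-L}\}$. It suffices to show that $\chi(Z)$ reaches $L$ during $[0,t_1]$ with probability at most $C\eps$. By Doob's inequality, $|Z_t-Z_0|\le\delta_2/2$ on $[0,t_0]$ with probability at least $1-8\eps$. On that event $\chi(Z_t)\le\log(2/\delta_2)\le L/2$ for $t\le t_0$.

\medskip\noindent
{\bf Step 2. Energy.} The function $\chi$ is Lipschitz, and $|\nabla\chi|\le1/\max\{\tilde s,e^{-L}\}$ almost everywhere. By \eqref{eq:two},
\[
\E|\nabla\chi(Z_t)|^2\le1+\int_{e^{-L}}^12r^{-3}\,\PP(\tilde s(Z_t)\le r)\,dr\le1+\frac{2A^2L}t.
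\]
Therefore $I:=\E\int_{t_0}^{t_1}|\nabla\chi(Z_t)|^2dt\le t_1+2A^2L\lambda$.

\medskip\noindent
{\bf Step 3. A maximal inequality.} Suppose first that $\chi$ is smooth, with bounded derivatives. Run backwards from time $t_1$, the process $Z$ is a Brownian bridge to $Z_0$, with drift $-(Z_t-Z_0)/t$ at the original time $t$. Apply It\^o's formula to $\chi(Z)$ on $[t_0,t]$ in both directions of time, and subtract. The terms with $\Delta\chi$ cancel, and we obtain
\[
2\big(\chi(Z_t)-\chi(Z_{t_0})\big)=M_t-\big(\check M_{t_1-t_0}-\check M_{t_1-t}\big)+\int_{t_0}^t\nabla\chi(Z_{t'})\cdot\frac{Z_{t'}-Z_0}{t'}\,dt'.
\]
Here $M$ and $\check M$ are martingales for the forward and the backward filtration. They start from zero, and $\E M_{t_1}^2=\E\check M_{t_1-t_0}^2=I$. We bound them by Doob's inequality. For the integral we use the Cauchy--Schwarz inequality and $\E\int_{t_0}^{t_1}|Z_t-Z_0|^2t^{-2}dt\le(d+1)\lambda$. This gives
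\[
\E\sup_{t_0\le t\le t_1}|\chi(Z_t)-\chi(Z_{t_0})|\le C\sqrt{d\lambda I}.
\]
The inequality extends to Lipschitz $\chi$ by mollification, because $Z_t$ has a density. By \eqref{eq:L} we have $d\lambda I\le3\eps^2L^2$. So the supremum reaches $L/2$ with probability at most $C\eps$.
\end{proof}

\begin{lem}\label{lem:occ}
For $L\ge1$ and all $z\in\R^d$,
\[
\mathcal U(z):=\E_z\int_0^{\sigma_D}\max\{s(X_t),e^{-L}\}^{-\alpha}\,dt\le CA^2L^2.
\]
\end{lem}

\begin{proof}
Since $m\ge\alpha$, we have $\min\{1,x^m\}\le x^\alpha$. So \eqref{eq:small} and \eqref{eq:S} give
\[
\PP_z(s(X_t)\le r)\le(Ar)^\alpha\,\E S_t^{-\alpha/2}\le CA^2r^\alpha/t,\qquad 0<r<1.
\]
As in Step 2 above, the integrand therefore has expectation at most $\min\{e^{\alpha L},1+CA^2L/t\}$. The integral of this bound over $[0,2]$ is at most $CA^2L^2$. Since $\PP_z(\sigma_D>2)\le\frac12$, the Markov property yields $\sup\mathcal U\le CA^2L^2+\frac12\sup\mathcal U$. The supremum is finite, being at most $e^{\alpha L}$.
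\end{proof}

\section{Walk-on-Spheres without a distance function}

\subsection{The stopping test}
We define a number $h$ and a test, which is applied to a rational point $z$ and a rational radius $r$.
\begin{itemize}
\item If $\alpha\le1$, then $h=\frac12$, and the test says \emph{stop} when $z\notin D$.
\item If $\alpha>1$, then $h$ is the largest power of two not exceeding $\eps^{b+2}/(144Kd^2)$, with $b$ as in \eqref{eq:theta}. The test says \emph{stop} when one of the $d$ segments $z+[-8dr,8dr]\mathbf e_i$ meets $D^c$.
\end{itemize}
Otherwise the test says \emph{continue}. By (F3) it takes polynomial time.

\begin{prop}\label{prop:test}
Assume \eqref{H0}. Let $0<R\le\min\{1,\dist(z,\Sigma)\}$ and $r=hR$.
\begin{enumerate}
\item If the test says continue, then $B(z,2r)\subset D$.
\item If the test says stop, then $|u(z')-g(z')|\le C\eps$ whenever $|z'-z|\le r$.
\end{enumerate}
\end{prop}

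\begin{proof}
If $\alpha\le1$, then $P$ has no zero in $B(z,2r)$. This ball lies in $D$ or in $D^c$, and both claims follow. Let $\alpha>1$, and note that $dr\le R/100$. If $y\in\partial D$ and $|y-z|\le10dr$, then $B(y,R/2)$ avoids $\Sigma$. Lemma \ref{lem:sheet} then provides a $\theta$-flat, and hence $2$-Lipschitz, function $F$ with
\begin{equation}\label{eq:F}
F(y)=0,\qquad\{F=0\}\cap B(y,R/4)\subset D^c.
\end{equation}

(1) We have $z\in D$. If the claim fails, there is $y\in\partial D$ with $|y-z|<2r$, and then $|F(z)|\le4r$. The normal $\nu$ of $F$ has a coordinate with $|\nu_i|\ge1/d$. Along $\mathbf e_i$, the function $F$ is monotone, with slope at least $1/d-\theta\ge1/(2d)$ in modulus. So it vanishes at a point of the $i$th segment. That point is within $10dr<R/4$ of $y$, so it lies in $D^c$. This contradicts the outcome of the test.

(2) We may assume $z'\in D$. There is then $y\in\partial D$ with $|y-z'|\le9dr$, so \eqref{eq:F} applies and $|F(z')|\le18dr$. Put $r'=\eps R/(8K)$ and $T=\eps(r')^\alpha/d$. Then $B(z',r')\subset B(y,R/4)$, and
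\[
\theta\sqrt d\le\eps^b,\qquad|F(z')|\,T^{-1/\alpha}\le144Kd^2h\eps^{-2}\le\eps^b.
\]
By Lemma \ref{lem:hit} and \eqref{eq:max}, with probability at least $1-C\eps$ the process started at $z'$ hits $\{F=0\}$ by time $T$ without leaving $B(z',r')$. Hence $\PP_{z'}(\sigma_D>T)\le C\eps$. Apply Lemma \ref{lem:basic}(1) with $r'$ and $T$.
\end{proof}

\subsection{The walk}
Let $x\in D_\delta$. We choose the remaining parameters in the following order.
\begin{itemize}
\item $\delta_1$ is the largest power of two not exceeding $\delta d^{-1}(\eps/d)^{\lceil1/\gamma\rceil}$, and $\delta_2=\eps\delta_1/A$.
\item $L$ is a multiple of $\log2$ that satisfies \eqref{eq:L}, and $\delta_*=\frac12e^{-L}$.
\item $N$ is an integer with $N\ge dA^4L^2h^{-2}\eps^{-1}$, and $p=\eps/N$.
\item $\xi$ is the largest power of two not exceeding $\eps h\delta_*/(AK(N+1))$.
\end{itemize}
We take $L$ and $N$ within a factor two of their lower bounds. Then $L$, $N$ and $\log(1/\xi)$ are at most $(K\eps^{-1}\log(2/\delta))^C$. All calls to Lemma \ref{lem:sample} and Proposition \ref{prop:radius} use these values of $\xi,p,\delta_*$, and independent randomness.

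\begin{defn}\label{def:walk}
Put $\widehat\rho_0=x+\delta_1\widehat G$. For $j=0,\dots,N-1$, do the following.
\begin{enumerate}
\item Compute $R_j$ at the point $\widehat\rho_j$ by Proposition \ref{prop:radius}, and put $r_j=hR_j$.
\item Apply the test to $(\widehat\rho_j,r_j)$. If it says stop, end the walk.
\item Otherwise record $z_j=\widehat\rho_j+r_j\widehat V_j$ and a dyadic weight $w_j\ge0$ with $|w_j-\kappa r_j^\alpha|\le\xi$. Move to $\widehat\rho_{j+1}=\widehat\rho_j+r_j\widehat Y_j$.
\end{enumerate}
The output is the last position $y$, together with the recorded list. If $\sum_jw_j>2\eps^{-1/2}$, the list is replaced by the empty list.
\end{defn}

\subsection{Proof of Theorem \ref{Alg}}
Put $\Xi=g(y)+\sum_jw_jf(z_j)$. We prove that $|u(x)-\E\Xi|\le C\sqrt\eps$. The theorem then follows on replacing $\eps$ by a small multiple of $\eps^2$.

\medskip\noindent
{\bf Step 1. An exact walk with the same radii.} Let $G,Y_j,V_j$ be the exact variables behind the samples, and put
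\[
\rho_0=x+\delta_1G,\qquad\rho_{j+1}=\rho_j+r_jY_j.
\]
Since both walks use the same $r_j$, rounding errors add up and are not amplified. Call an index $j<N$ \emph{sound} if
\begin{enumerate}
\item[(a)] $\widehat G$, and $\widehat Y_i,\widehat V_i$ for $i<j$, are within $\xi$ of the exact variables;
\item[(b)] $s(\rho_j)>e^{-L}$;
\item[(c)] $R_j$ satisfies \eqref{eq:R} at the point $\widehat\rho_j$.
\end{enumerate}
Conditions (a) and (b) imply
\begin{equation}\label{eq:close}
|\rho_j-\widehat\rho_j|\le(j+1)\xi\le h\delta_*/A\le\min\{r_j,\delta_*\},\qquad s(\widehat\rho_j)\ge\tfrac12s(\rho_j)\ge\delta_*.
\end{equation}
Let $J$ be the first index that is not sound or at which the test says stop. Put $J=N$ if there is none.

Let $\mathcal G_j$ be generated by the randomness used up to and including the computation of $R_j$, with the complete uniform sequences behind the earlier samples. Then $J$ is a stopping time, and $(Y_j,V_j)$ is independent of $\mathcal G_j$. Proposition \ref{prop:test}(1) and \eqref{eq:close} give
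\begin{equation}\label{eq:inside}
B(\rho_j,r_j)\subset D\quad\text{and}\quad r_j\ge\frac{h\,s(\rho_j)}{2A}\qquad\text{on }\{j<J\}.
\end{equation}

\medskip\noindent
{\bf Step 2. The walk is short.} Apply \eqref{eq:mv} to the function $\mathcal U$ of Lemma \ref{lem:occ}. Since $s$ is $1$-Lipschitz, on $\{j<J\}$ we get
\[
\mathcal U(\rho_j)-\E[\mathcal U(\rho_{j+1})\mid\mathcal G_j]\ge\kappa\Big(\frac{r_j}{s(\rho_j)+r_j}\Big)^\alpha\ge\frac1{2d}\Big(\frac h{3A}\Big)^2.
\]
Summing over $j$ yields $\E J\le CdA^4L^2h^{-2}\le C\eps N$. Hence $\PP(J=N)\le C\eps$.

\medskip\noindent
{\bf Step 3. The last index is sound.} By the strong Markov property, $\psi(z)\ge\E\psi(z+rY)$ whenever $B(z,r)\subset D$. So $\psi(\rho_{j\wedge J})$ is a supermartingale. Moreover $\psi=1$ on $\{s\le e^{-L}\}$. By Proposition \ref{prop:polar} and \eqref{eq:small},
\[
\PP\big(s(\rho_J)\le e^{-L}\big)\le\E\psi(\rho_0)\le\PP\big(s(\rho_0)\le\delta_2\big)+C\eps\le C\eps.
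\]
The probability that (a) fails at some index is at most $(N+1)p$. By \eqref{eq:close} and Proposition \ref{prop:radius}(2), the probability that (c) fails at an index where (a) and (b) hold is at most $Np$. Together with Step 2, this shows that with probability at least $1-C\eps$ we have $J<N$ and $J$ is sound.

\medskip\noindent
{\bf Step 4. The exact estimator.} Put
\[
\Xi^*=u(\rho_J)+\sum_{j<J}\kappa r_j^\alpha f(\rho_j+r_jV_j),\qquad\mathsf M=\sum_{j<J}\kappa r_j^\alpha.
\]
By \eqref{eq:mv} and \eqref{eq:inside}, $\E\Xi^*=\E u(\rho_0)$. Lemma \ref{lem:basic}(2) and the choice of $\delta_1$ then give
\begin{equation}\label{eq:bias}
|\E\Xi^*-u(x)|\le Cd\big(\delta_1\sqrt d/\delta\big)^\gamma\le C\eps.
\end{equation}
Next apply \eqref{eq:mv} to the function $z\mapsto\E_z\sigma_D$, which takes values in $[0,1]$. This shows that $\E[\sum_{j\le i<J}\kappa r_i^\alpha\mid\mathcal G_j]\le1$ on $\{j<J\}$. Therefore $\E\mathsf M\le1$, and
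\[
\E\mathsf M^2\le2\,\E\sum_{j<J}\kappa r_j^\alpha\sum_{j\le i<J}\kappa r_i^\alpha\le2.
\]

\medskip\noindent
{\bf Step 5. Comparison.} Let $\Omega_0$ be the event that $J<N$, that $J$ is sound, and that $\mathsf M\le\eps^{-1/2}$. By Steps 3 and 4, $\PP(\Omega_0^c)\le C\eps$. On $\Omega_0$ the algorithm stops at $J$ and keeps its list. Proposition \ref{prop:test}(2) applies with $z'=\rho_J$, so on $\Omega_0$,
\[
|\Xi-\Xi^*|\le|u(\rho_J)-g(\rho_J)|+KN\xi+N\xi+\mathsf MK(N+1)\xi\le C\sqrt\eps.
\]
We always have $|\Xi|\le1+2\eps^{-1/2}$ and $|\Xi^*|\le2+\mathsf M$. By the Cauchy--Schwarz inequality, $\Omega_0^c$ contributes at most $C\sqrt\eps$ to $\E|\Xi-\Xi^*|$. With \eqref{eq:bias} this proves the claim, given a successful preprocessing. A failure of the preprocessing adds at most $\eps(3+2\eps^{-1/2})$ to the bias.

\medskip\noindent
{\bf Step 6. Cost.} There are at most $N$ steps. The radii are powers of two in $[h\delta_*/A,1]$. The samples are dyadic, with polynomial bit length and with norm at most $(d/p)^C$. So all positions have polynomial bit length and polynomial norm, and they are dyadic if $x$ is. Every step therefore takes polynomial time. If the preprocessing has failed, and some operation is undefined or these bounds are exceeded, the algorithm returns $y=0$ and the empty list. Apart from fixed constants, $\alpha$ enters only through elementary functions and through $\kappa$, each evaluated to polynomially many digits. \qed

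\section{Proof of the Main Result}\label{S:main}

We now prove Theorem \ref{Main}. It suffices to reach the error $C\eps$, and we may assume that $\delta$ is a power of two. In Steps 1 and 2, ``polynomial'' means at most $(K\eps^{-1}\log(2/\delta))^C$.

\medskip\noindent
{\bf Step 1. Fixing the randomness.} Choose a polynomial $l$ such that $\xi=2^{-l}$ satisfies $d\xi\le\delta/2$ and $d(d\xi/\delta)^\gamma\le\eps$. By Lemma \ref{lem:basic}(2),
\begin{equation}\label{eq:near}
x\in D_\delta,\ \ |z-x|_\infty\le\xi\quad\Longrightarrow\quad z\in D_{\delta/2},\ \ |u(z)-u(x)|\le C\eps.
\end{equation}
The grid $\mathcal X=\xi\Z^d\cap D_{\delta/2}$ has at most $2^{d(l+2)}$ points. For $z\in\mathcal X$, let $\Xi(z,\omega)=g(y)+\sum_jw_jf(z_j)$ be the estimator of Theorem \ref{Alg} at $z$, computed with the string $\omega$ of coin tosses. It is bounded by $C/\eps$. By Hoeffding's inequality and a union bound, there are $M\le C\eps^{-4}d(l+2)$ strings $\omega_1,\dots,\omega_M$ such that
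\[
\Big|\frac1M\sum_{i=1}^M\Xi(z,\omega_i)-u(z)\Big|\le2\eps\qquad\text{for all }z\in\mathcal X.
\]

\medskip\noindent
{\bf Step 2. The network.} Fix these strings, the description of $D$, and the required digits of $\alpha$. The outputs of the $M$ runs are now computed from the code of $z$ in deterministic polynomial time. Pad the lists with zero weights, and write all outputs in a fixed binary format. By Section \ref{S:dnn}, a program of polynomial length computes their digits. The output points are affine functions of these digits, and they lie in a ball $B(0,R)$ with $R$ polynomial.

Take the networks of \eqref{H1} with parameter $\min\{\eps^2,1/R\}$. Apply them to the output points and clip the results to $[-1,1]$. Multiply by the weights, one digit at a time, and average over the runs. Since the weights of each run add up to at most $C/\eps$, the result $\Psi_0(z)$ is within $C\eps$ of $u(z)$ on $\mathcal X$. Now \eqref{eq:near} and Lemma \ref{lem:grid} give a DNN $\Psi$ of polynomial size, with values in $[-2,2]$, which is within $C\eps$ of $u$ on $D_\delta$. This proves (1).

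\medskip\noindent
{\bf Step 3. Domains of very small volume.} Put $r=\eps/K$, $t=\eps r^\alpha/d$ and $\tau=\eps t^{2/\alpha}$. Suppose that $|D|\le\eps\tau^{d/2}$. Given $S_t$, the density of $X_t$ is at most $S_t^{-d/2}$. So for every $z$,
\[
\PP_z(\sigma_D>t)\le\PP_z(X_t\in D)\le\tau\,\E S_t^{-1}+|D|\tau^{-d/2}\le C\eps.
\]
By Lemma \ref{lem:basic}(1), $|u-g|\le C\eps$ on $D$. The network $\Phi_g$ of \eqref{H1}, with parameter $\eps$, then proves (2).

\medskip\noindent
{\bf Step 4. All other domains.} Suppose that $|D|>\eps\tau^{d/2}$. On $D\setminus D_\delta$ we have $\varrho_P<\delta$. Apply parts (2) and (3) of Lemma \ref{lem:line} to $P$, with $K$ as the degree bound. By Fubini's theorem, $\PP(\varrho_P(G)<\delta)\le2K^2\Lambda\delta$. The density of $G$ is at least $4^{-d}$ on $B(0,1)$, so
\[
|D\setminus D_\delta|\le2\cdot4^dK^2\Lambda\delta.
\]
The right side is at most $\eps^{q+1}\tau^{d/2}\le\eps^q|D|$ for some $\delta$ with $\log(2/\delta)\le Cqd\log(K/\eps)$. For this $\delta$, the network of Step 2 has at most $(qK/\eps)^C$ parameters. Its error is at most $C\eps$ on $D_\delta$, and at most $4$ on $D\setminus D_\delta$. Hence
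\[
\left(\frac1{|D|}\int_D|u-\mathcal R(\Psi)|^q\,dx\right)^{1/q}\le C\eps+4\eps.
\]
This proves (2), and with it Theorem \ref{Main}. \qed

\end{document}
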